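# Repairing an Invariant within 3/2: An Abstract Algorithm and a Matching Reduction from Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair of a Kripke structure changes states, transitions and labels until a CTL formula holds at a given start state. The Abstract Model Repair framework of Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka finds repairs in polynomial time for *mr*-CTL, a fragment without nesting or conjunction, and limits the number of changes heuristically. We ask how close to the minimum a polynomial-time algorithm can come. For an invariant $AGp$, one minimum cut in a weighted abstract model gives a repair within $3/2$ of the best that the abstraction admits. On explicit concrete models, ratio $3/2$ is achievable for all of *mr*-CTL. Conversely, any smaller constant ratio, even for $AGp$ alone, gives a ratio below $2$ for Vertex Cover. By a 2026 preprint on Vertex Cover, or under the Unique Games Conjecture, improving on $3/2$ is therefore NP-hard. Using neither, we prove NP-hardness below $2-1/\sqrt2\approx1.29$. Without the weights, the worst-case ratio of every abstract algorithm is at least linear in the number of concrete states.

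## 1. Introduction

When a model $M$ violates a property $\phi$, *model repair* looks for a nearby model that satisfies it. Chatzieleftheriou et al. [3] made "nearby" precise with a metric on Kripke structures, and posed the problem of finding a repair at minimum distance. Their *Abstract Model Repair* (AMR) framework edits a small abstraction of $M$ and transfers the edits to $M$.

For the fragment *mr*-CTL, they show that their algorithm is complete and runs in polynomial time. Minimality is left to a heuristic, which ranks the repair operations by their worst-case effect on $M$. No approximation guarantee is given.

We determine what guarantee is possible. The question turns out to concern invariants, such as the property repaired in the AFS1 case study of [3]. Repairing an invariant resembles a minimum cut problem, and it is one if every state has a self-loop. In general, however, a state that loses all its transitions must be given a new one. This requirement alone makes the problem hard to approximate.

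Our contributions, all for a single start state, are the following.

- We attach one number to each abstract state and may-transition. From these numbers we compute a repair for $AGp$ that costs at most $3/2$ times the best repair over the given abstraction (Theorem 4.2). Once the numbers are known, the time bound is that of [3].
- On explicit concrete models we obtain ratio $3/2$ for all of *mr*-CTL (Theorem 4.3). For invariants, a randomized variant finds a minimum repair with $O(2^{\mathrm{opt}})$ expected cut computations, where $\mathrm{opt}$ is the minimum cost (Theorem 4.4).
- We show that an algorithm that sees only the unweighted abstraction has ratio $\Omega(n)$ for $AGp$ on $n$-state models. The algorithm of [3] is optimal in this class up to a constant factor (Proposition 5.1).
- Our main result is that a polynomial-time ratio $3/2-\delta$ for $AGp$ yields a polynomial-time ratio $2-\delta'$ for Vertex Cover (Theorem 5.6). The latter is NP-hard by the preprint [16]. Published results alone give NP-hardness of repair below $2-1/\sqrt2$ (Corollary 5.7).
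- If adding a transition costs $\mu$ and deleting one costs $\nu$, the algorithm and the reduction for $AGp$ meet at $1+\mu/(2\nu)$ (Theorem 6.1).

*Organization.* Section 2 recalls the models. Section 3 defines the repair problems and gives a normal form for repairs of invariants. Section 4 contains the algorithms and Section 5 the lower bounds. Section 6 treats other costs, Section 7 discusses related work, and Section 8 concludes.

## 2. Kripke Structures and Their Abstractions

**Definition 2.1.** A *Kripke structure* (KS) $M=(S,R,L)$ has a finite state set $S$, a transition relation $R\subseteq S\times S$, and a labeling $L$. For each atomic proposition $p$, the set $L(v)$ contains exactly one of the literals $p,\neg p$. The relation $R$ is *total*: every state has a successor.

We fix a start state $s\in S$ and write $n=|S|$. Structures are given explicitly.

**Definition 2.2.** A *Kripke modal transition system* (KMTS) $\hat M=(\hat S,R_{must},R_{may},\hat L)$ has two transition relations $R_{must}\subseteq R_{may}$, and labels each state with a consistent set of literals.

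An onto map $\alpha:S\to\hat S$ divides $S$ into *blocks* $\gamma(\hat a)=\alpha^{-1}(\hat a)$. The *abstraction* $\alpha(M)$ labels $\hat a$ with the literals common to all states of its block. It has a may-transition $(\hat a,\hat b)$ if some state of $\gamma(\hat a)$ has a successor in $\gamma(\hat b)$, and a must-transition if every state of $\gamma(\hat a)$ has one.

**Definition 2.3.** A map $\beta:S\to\hat S$ is a *mixed simulation* from $M$ to $\hat M$ if, for every $v\in S$:

1. $\hat L(\beta(v))\subseteq L(v)$;
2. $(v,u)\in R$ implies $(\beta(v),\beta(u))\in R_{may}$;
3. $(\beta(v),\hat b)\in R_{must}$ implies that $v$ has a successor $u$ with $\beta(u)=\hat b$.

For instance, $\alpha$ is a mixed simulation from $M$ to $\alpha(M)$. We need two facts about the 3-valued semantics of CTL [3, 7]. First, a formula that is true at $\beta(v)$ holds at $v$. Second, for a literal $\ell$, the formula $AG\ell$ is true at $\hat a$ exactly when all states on all may-paths from $\hat a$ carry $\ell$.

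## 3. The Minimum Model Repair Problem

### 3.1 Concrete and Abstract Repairs

The distance of [3] between two KSs is

$$d(M,M')=|S\,\Delta\,S'|+|R\,\Delta\,R'|+|\{v\in S\cap S':L(v)\ne L'(v)\}|.$$

**Definition 3.1.** Let $(M,s)\not\models\phi$. A *repair* is a KS $M'$ with $s\in S'$ and $(M',s)\models\phi$. Its cost is $d(M,M')$, and $\mathrm{opt}$ is the minimum cost. An algorithm has *ratio* $\rho$ if it always returns a repair of cost at most $\rho\cdot\mathrm{opt}$.

AMR edits $\alpha(M)$ into a KMTS $\hat M'$ and then concretizes it. The next definition allows any edits and any concretization that keeps or drops each block as a whole.

**Definition 3.2.** An *$\alpha$-repair* is a pair of a KMTS $\hat M'$ and a KS $M'$ such that:

1. $\alpha(s)\in\hat S'$, and $\phi$ is true at $\alpha(s)$ in $\hat M'$;
2. $S\cap S'=\gamma(\hat S\cap\hat S')$;
3. some mixed simulation from $M'$ to $\hat M'$ agrees with $\alpha$ on $S\cap S'$.

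Its cost is $d(M,M')$, and $\mathrm{opt}_\alpha$ is the minimum cost.

Such an $M'$ is a repair, so $\mathrm{opt}\le\mathrm{opt}_\alpha$. Equality holds when $\alpha$ is the identity, because a repair can serve as its own KMTS.

### 3.2 A Normal Form for Invariants

Let $\phi=AG\ell$, and let $B$ be the set of states that violate $\ell$.

**Definition 3.3.** A *region* is a union $X$ of blocks with $s\in X$. Let $\mathrm{out}(X)$ be the set of transitions from $X$ to $S\setminus X$. Let $\mathrm{dead}(X)$ be the set of states of $X$ that have no successor in $X$. Put

$$\mathrm{cost}(X)=|X\cap B|+|\mathrm{out}(X)|+|\mathrm{dead}(X)|.$$

*Example.* In the AFS1 model of [3, Section 7], state $s_5$ has exactly two successors, and both violate the invariant. A region that contains $s_5$ and excludes one successor pays $1$ at $s_5$. A region that excludes both pays $3$.

**Lemma 3.4.**

(a) Every region $X$ gives an $\alpha$-repair $(\hat M_X,M_X)$ of cost $\mathrm{cost}(X)$.

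(b) Every $\alpha$-repair $(\hat M',M')$ gives a region $X$ with $\mathrm{cost}(X)\le d(M,M')$. This region is computed in polynomial time from $\hat M'$, $\alpha$ and $s$ alone.

Hence $\mathrm{opt}_\alpha=\min_X\mathrm{cost}(X)$.

*Proof.* (a) To obtain $M_X$, make $\ell$ true on $X\cap B$, delete $\mathrm{out}(X)$, and add a self-loop at each state of $\mathrm{dead}(X)$. The result is total and lies at distance $\mathrm{cost}(X)$ from $M$.

To obtain $\hat M_X$ from $\alpha(M)$, make $\ell$ true on $\alpha(X)$, delete the transitions that leave $\alpha(X)$, and allow a may-loop at each state of $\alpha(X)$. Then $AG\ell$ is true at $\alpha(s)$. No concrete witness of a remaining must-transition has been deleted, and each new concrete loop is covered by a may-loop. So $\alpha$ is a mixed simulation from $M_X$ to $\hat M_X$.

(b) Let $X$ be the union of the blocks of those $\hat a\in\hat S\cap\hat S'$ that are may-reachable from $\alpha(s)$ in $\hat M'$. By Definition 3.2, $X\subseteq S'$, and

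$$v\in X,\quad (v,u)\in R',\quad u\in S\quad\Longrightarrow\quad u\in X.\tag{1}$$

We find three disjoint sets of changes.

- Let $v\in X$. Since $M'$ is total, $\alpha(v)$ lies on an infinite may-path from $\alpha(s)$, so $\ell\in L'(v)$. Thus every state of $X\cap B$ has been relabeled.
- By (1), every transition of $\mathrm{out}(X)$ belongs to $R\setminus R'$.
- Every $v\in\mathrm{dead}(X)$ has an outgoing transition in $R'$. By (1), this transition is not in $R$. ∎

When $\alpha$ is the identity, the proof uses only that one relabeling can make $\ell$ true at a state. Our results on concrete models therefore also hold for the AFS1 property $AG(p\to q)$.

## 4. The Weighted Abstract Repair Algorithm

The first two terms of $\mathrm{cost}(X)$ form the capacity of a cut. We approximate the third by spreading it over the outgoing transitions of each state.

**Definition 4.1.** A transition $(v,u)\in R$ has weight $2$ if $u$ is the only successor of $v$, and weight $3/2$ otherwise. The *weighted abstraction* is $\alpha(M)$ together with the following numbers:

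- $\omega(\hat a)=|\gamma(\hat a)\cap B|$, for each abstract state;
- $\omega(\hat a,\hat b)$, the total weight of the transitions from $\gamma(\hat a)$ to $\gamma(\hat b)$, for each may-transition.

> **Algorithm 1** *WeightedRepair*
>
> **Input:** the weighted abstraction, the state $\alpha(s)$, and $\phi=AG\ell$.
> **Output:** a KMTS in which $\phi$ is true at $\alpha(s)$.
>
> 1. Give each may-transition $(\hat a,\hat b)$ the capacity $\omega(\hat a,\hat b)$.
> 2. Add a sink, and join each $\hat a$ to it by an arc of capacity $\omega(\hat a)$.
> 3. Compute a minimum cut between $\alpha(s)$ and the sink. Let $Y$ be its source side.
> 4. Return $\hat M_X$ for $X=\gamma(Y)$.

The output is concretized to $M_X$.

### 4.1 Properties of the Algorithm

**Theorem 4.2.** For every $M$ and $\alpha$, Algorithm 1 yields an $\alpha$-repair for $AG\ell$ of cost at most $\frac32\mathrm{opt}_\alpha$. Given the weighted abstraction, it uses $O(|\hat S|\,(|\hat S|+|R_{may}|))$ arithmetic operations.

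*Proof.* Cuts correspond to regions. The capacity $\mathrm{cap}(X)$ is $|X\cap B|$ plus the weight of $\mathrm{out}(X)$.

Consider $v\in X$ with $k$ successors, of which $j$ lie outside $X$. Apart from its label, $v$ contributes $j$ to $\mathrm{cost}(X)$ if $j<k$, and $j+1$ if $j=k$. If $k=1$, it contributes the same amount to $\mathrm{cap}(X)$. If $k\ge2$, it contributes $3j/2$, and $k+1\le 3k/2$. Summing over $v$ gives

$$\mathrm{cost}(X)\le\mathrm{cap}(X)\le\tfrac32\,\mathrm{cost}(X).$$

So a region of minimum capacity costs at most $\frac32\min_X\mathrm{cost}(X)$, and Lemma 3.4 applies. The time bound follows because a maximum flow can be computed in time proportional to the number of nodes times the number of arcs [17]. ∎

The fragment *mr*-CTL is built from the *basic* formulas $\top$, $\bot$, $p$, $AXp$, $EXp$, $AFp$, $EFp$, $AGp$, $EGp$, $A[p\,U\,q]$ and $E[p\,U\,q]$, where $p,q$ are atomic. Since [3] excludes conjunction, we do not allow negated disjunctions. Thus an *mr*-CTL formula is a disjunction of basic formulas and negated basic formulas.

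**Theorem 4.3.** Repair of an explicit KS at one start state, for a satisfiable *mr*-CTL formula, has a polynomial-time algorithm of ratio $3/2$.

*Proof.* The optimum for a disjunction is the least optimum of its satisfiable disjuncts. So it suffices to treat one disjunct, which is false at $s$. We push a negation inward, except through an until operator.

- For $\ell$, $AF\ell$, $EF\ell$, the until formulas and their negations, one relabeling of $s$ suffices. For an until formula, make $q$ true. For its negation, make $p$ and $q$ false.
- For $EX\ell$, relabel one successor of $s$.
- For $AX\ell$, relabel every successor $u$ that violates $\ell$. This is optimal, since for each such $u$ a repair must relabel $u$ or delete $(s,u)$.
- For $EG\ell$, making $\ell$ true at $s$ and adding a self-loop costs at most $2$. By totality, adding or removing a state also changes a transition. A repair of cost $1$ therefore changes one transition or the value of $\ell$ at one state, and we model check all these candidates.
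- For $AG\ell$, apply Theorem 4.2 with $\alpha$ the identity. ∎

Every case except the invariant is solved exactly.

### 4.2 Complexity Issues

The bound of Theorem 4.2 equals the bound for $AG\ell$ in [3, Section 6.3]. Each weight has $O(\log n)$ bits, and one pass over an explicit model computes all of them. On a symbolic model they require counting, which may cost more than building $\alpha(M)$.

Small repairs can be found exactly.

**Theorem 4.4.** For $AG\ell$ and every integer $t\ge1$, a randomized algorithm with access to $M$ finds a minimum $\alpha$-repair with probability at least $1-e^{-t}$. In expectation it makes at most $(t+1)2^{\mathrm{opt}_\alpha}$ trials, each consisting of linear work on $M$ and one minimum cut.

*Proof.* In a trial, each state independently picks one of its outgoing transitions uniformly at random. Picked transitions get weight $2$ and the others weight $1$. Run Algorithm 1 with these weights.

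The transition picked by a state of $\mathrm{dead}(X)$ leaves $X$. Hence $\mathrm{cap}(X)\ge\mathrm{cost}(X)$ for all $X$. For an optimal region $X^*$, equality holds if every state of $X^*\setminus\mathrm{dead}(X^*)$ picks a transition into $X^*$. If such a state has $j$ successors outside $X^*$, it does so with probability at least $1/(j+1)\ge2^{-j}$. So equality holds with probability at least $2^{-|\mathrm{out}(X^*)|}\ge2^{-\mathrm{opt}_\alpha}$, and in that event every minimum cut is an optimal region.

Stop when the number of trials is at least $t2^b$, where $b$ is the least cost found so far. At least $t2^{\mathrm{opt}_\alpha}$ trials are made, which gives the error bound. The number of trials is at most $t2^{\mathrm{opt}_\alpha}$ plus the waiting time for the first success, which gives the expectation. ∎

## 5. Lower Bounds

### 5.1 Repair without Weights

Call an algorithm *blind* if the KMTS it returns depends only on $\alpha(M)$, $\alpha(s)$, $\phi$ and the block sizes. We place no limit on its running time and grant it the cheapest concretization.

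**Proposition 5.1.** For every $N\ge2$ there are two instances for $AGp$ with $n=2N+2$ states, four blocks and $\mathrm{opt}_\alpha=1$, such that every blind algorithm pays at least $N$ on one of them. A randomized blind algorithm pays at least $N/2$ in expectation on one of them.

*Proof.* The blocks are $\{s\}$, $C$, $\{r\}$ and $B$, with $|C|=|B|=N$. Only the states of $B$ violate $p$. Every state has a self-loop, and every state of $C$ has a transition to $r$.

- In $M_1$, state $s$ has a transition to one state of $C$, and $r$ to all states of $B$.
- In $M_2$, state $s$ has a transition to all states of $C$, and $r$ to one state of $B$.

The region $\{s\}$ costs $1$ in $M_1$, and $S\setminus B$ costs $1$ in $M_2$.

Since $\alpha(M_1)=\alpha(M_2)$, a blind algorithm returns the same KMTS for both, and Lemma 3.4(b) extracts the same region $X$. Consider the first of $C,\{r\},B$ that $X$ omits. If it is $C$, then $X$ costs at least $N$ in $M_2$. If it is $\{r\}$ or $B$, or if $X=S$, then $X$ costs at least $N$ in $M_1$. Averaging over the two instances gives the randomized bound. ∎

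In this abstraction all labels are definite and all may-transitions are must-transitions, so the refinement step of [3] is never invoked. For $AGp$, the algorithm of [3] is blind and only relabels states, so its ratio is at most $n$. It is therefore optimal among blind algorithms up to a constant factor.

### 5.2 Three Gadgets

For the rest of this section, $\phi=AGp$ and $\alpha$ is the identity. We build a KS from *ports*, which are states with label $p$ and a self-loop, and from *gadgets* attached to the ports. Each copy of a gadget has its own private states. These are labeled $p$ unless we say otherwise.

- $\mathit{Toll}(\sigma)$ has a private state $b$, labeled $\neg p$, and transitions $\sigma\to b$ and $b\to b$.
- $\mathit{Arc}(\sigma,\tau)$ has a private state $u$ and transitions $\sigma\to u$, $u\to u$ and $u\to\tau$.
- $\mathit{Fork}(\sigma;\tau,\tau')$, for $\tau\neq\tau'$, has private states $u_1,u_2,u_3,f$. Its transitions are $\sigma\to u_i$, $u_i\to u_i$ and $u_i\to f$ for each $i$, together with $f\to\tau$ and $f\to\tau'$.

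Only the states $f$ lack a self-loop. For a port $\sigma$, let $x_\sigma\in\{0,1\}$ indicate whether $\sigma\in X$. Define

$$F(x,y,z)=x\,\big(2-y-z+(1-y)(1-z)\big).$$

**Lemma 5.2.** Fix which ports belong to $X$. The minimum of $\mathrm{cost}(X)$ over the choices for the private states is a sum with one term per gadget. The term is $x_\sigma$ for a toll, $x_\sigma(1-x_\tau)$ for an arc, and $F(x_\sigma,x_\tau,x_{\tau'})$ for a fork.

*Proof.* A port is never in $B$ or in $\mathrm{dead}(X)$. So the cost splits over the gadgets, and each can be minimized separately. If $x_\sigma=0$, excluding all private states costs $0$. Let $x_\sigma=1$.

A toll costs $1$ whether or not $b\in X$. An arc costs $1$ if $\tau\notin X$. If $\tau\in X$, including $u$ makes it cost $0$.

In a fork, excluding $f$ cuts three transition-disjoint paths and costs at least $3$. Including $f$ costs at least $F(1,x_\tau,x_{\tau'})$, with equality when all $u_i$ are included. Since $F\le3$, this is the minimum. ∎

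The construction rests on the following inequality for $x,y,z\in\{0,1\}$:

$$F(x,y,z)+y+2z\ \ge\ 3x-y(1-z).\tag{2}$$

It is immediate for $x=0$. For $x=1$ it is an equality:

| $(y,z)$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(1,0)$ |
|---|---|---|---|---|
| $F(1,y,z)+y+2z$ | 3 | 3 | 3 | 2 |

So if the two exits of a fork are priced at $1$ and $2$, exactly one choice saves anything. We use arcs to force the forks that save to form an independent set. To enlarge the saving, we replace the price of each exit by a scaled copy of the whole construction.

### 5.3 The Construction

**Definition 5.3.** Let $G=(V,E)$ be a simple graph with $N\ge1$ vertices, let $h\ge1$, and put $W=(3N)^h$. The ports of $M_{G,h}$ are the nodes of a tree of height $h$. The root is the start state $s$ and has weight $w(s)=W$.

For a node $\sigma$ of depth less than $h$, put $m(\sigma)=w(\sigma)/(3N)$. For each $v\in V$, the node $\sigma$ has a child $y(\sigma,v)$ of weight $m(\sigma)$ and a child $z(\sigma,v)$ of weight $2m(\sigma)$. We attach:

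1. $m(\sigma)$ copies of $\mathit{Fork}(\sigma;y(\sigma,v),z(\sigma,v))$, for each internal node $\sigma$ and each $v\in V$;
2. $W$ copies of $\mathit{Arc}(y(\sigma,u),z(\sigma,v))$, for each internal node $\sigma$ and each ordered pair $(u,v)$ of adjacent vertices;
3. $w(\sigma)$ copies of $\mathit{Toll}(\sigma)$, for each leaf $\sigma$.

A weight at depth $i$ is a multiple of $(3N)^{h-i}$, so all multiplicities are integers. The children of $\sigma$ have total weight $w(\sigma)$, so each level has total weight $W$. For fixed $h$ the structure is built in polynomial time. It violates $AGp$, because the tolls are reachable from $s$.

**Lemma 5.4 (Completeness).** Suppose that $G$ has an independent set of size $cN$, and put $\theta=(2-c)/3$. Then

$$\mathrm{opt}\ \le\ \frac W3\sum_{i=0}^{h-1}\theta^i+W\theta^h\ \le\ W\left(\frac1{1+c}+\Big(\frac23\Big)^h\right).$$

*Proof.* Let $I$ be the independent set. Choose the root. Below each chosen internal node $\sigma$, choose $y(\sigma,v)$ for $v\in I$ and $z(\sigma,v)$ for $v\notin I$. We evaluate this choice of ports with Lemma 5.2.

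If $y(\sigma,u)$ is chosen and $v$ is adjacent to $u$, then $v\notin I$, so $z(\sigma,v)$ is chosen. Hence all arcs cost $0$.

Each fork at a chosen node $\sigma$ has exactly one chosen exit and costs $1$. These forks cost $Nm(\sigma)=w(\sigma)/3$ in total. Forks at other nodes cost $0$.

The chosen children of $\sigma$ weigh $(cN+2(1-c)N)\,m(\sigma)=\theta\,w(\sigma)$. So the chosen nodes of depth $i$ weigh $W\theta^i$, and the tolls cost $W\theta^h$. This gives the first bound. The second follows from $3(1-\theta)=1+c$ and $\theta\le2/3$. ∎

For a region $X$ and an internal node $\sigma$, define

$$I_\sigma=\{v\in V:\ y(\sigma,v)\in X,\ z(\sigma,v)\notin X\}.$$

**Lemma 5.5 (Soundness).** If $\mathrm{cost}(X)<W$, then every $I_\sigma$ is independent in $G$, and

$$\mathrm{cost}(X)\ \ge\ W\left(1-\frac{h}{3N}\max_\sigma|I_\sigma|\right).$$

*Proof.* If $u,v\in I_\sigma$ were adjacent, the copies of $\mathit{Arc}(y(\sigma,u),z(\sigma,v))$ would already cost $W$. So $I_\sigma$ is independent.

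Apply (2) to the ports $\sigma$, $y(\sigma,v)$ and $z(\sigma,v)$. Multiply by $m(\sigma)$ and sum over $v$. This shows that the forks at $\sigma$ cost at least

$$w(\sigma)x_\sigma-\sum_{\tau\text{ child of }\sigma}w(\tau)x_\tau-\frac{w(\sigma)\,|I_\sigma|}{3N}.$$

Sum over all internal nodes, and add the cost $w(\tau)x_\tau$ of the tolls at each leaf $\tau$. All terms $w(\tau)x_\tau$ cancel except that of the root, which equals $W$. Hence

$$\mathrm{cost}(X)\ge W-\sum_{\sigma\text{ internal}}\frac{w(\sigma)\,|I_\sigma|}{3N}.$$

The internal nodes have total weight $hW$, and the claim follows. ∎

*Example.* Let $\mathrm{ind}(G)$ be the independence number of $G$. For $h=1$ the two lemmas give $\mathrm{opt}=3N-\mathrm{ind}(G)$. An exact algorithm with running time $2^{o(\mathrm{opt})}n^{O(1)}$ would thus compute $\mathrm{ind}(G)$ in time $2^{o(N)}$. So the exponent in Theorem 4.4 is optimal up to a constant factor, under the randomized Exponential Time Hypothesis [9].

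### 5.4 Hardness of Approximation

**Theorem 5.6.** For every $\delta>0$ there is $\delta'>0$ such that a polynomial-time algorithm of ratio $3/2-\delta$ for repairing $AGp$ yields a polynomial-time algorithm of ratio $2-\delta'$ for Vertex Cover.

*Proof.* Write $\mathrm{vc}(G)$ for the size of a minimum vertex cover. The Nemhauser–Trotter theorem [15] gives, in polynomial time, disjoint vertex sets $P,Q$ with three properties:

- adding $P$ to any cover of $G[Q]$ gives a cover of $G$;
- $\mathrm{vc}(G)=|P|+\mathrm{vc}(G[Q])$;
- $\mathrm{vc}(G[Q])\ge|Q|/2$.

It therefore suffices to treat graphs with $\mathrm{vc}(G)\ge N/2$.

We may assume $\delta\le1/2$. Put $\eta=\delta/4$, and fix $h$ with $(2/3)^h\le\eta$. Run the repair algorithm on $M_{G,h}$ and extract a region $X$ by Lemma 3.4(b). If $\mathrm{cost}(X)<W$, return the complement of a largest set $I_\sigma$. Otherwise return $V$. By Lemma 5.5 the output is a vertex cover.

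*Case 1: $\mathrm{vc}(G)\ge(1/2+\eta)N$.* Every cover is within a factor $2/(1+2\eta)$ of the minimum.

*Case 2: $\mathrm{vc}(G)<(1/2+\eta)N$.* Then $\mathrm{ind}(G)>(1/2-\eta)N$. By Lemma 5.4,

$$\frac{\mathrm{cost}(X)}W\le\Big(\frac32-4\eta\Big)\Big(\frac1{3/2-\eta}+\eta\Big)\le(1-2\eta)+\frac{3\eta}2=1-\frac\eta2.$$

Lemma 5.5 now gives $\max_\sigma|I_\sigma|\ge3\eta N/(2h)$. Since $N\le2\,\mathrm{vc}(G)$, the returned cover has size at most $(2-3\eta/h)\,\mathrm{vc}(G)$.

In both cases the factor is a constant below $2$ that depends only on $\delta$. ∎

We combine the reduction with three known statements.

- **(H1)** For every fixed $\rho<2$, approximating Vertex Cover within $\rho$ on simple unweighted graphs is NP-hard. This is the main theorem of the preprint [16], which we use as a black box.
- **(H2)** The Unique Games Conjecture implies the same conclusion [13].
- **(H3)** For every $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{ind}(G)\ge(1-1/\sqrt2-\varepsilon)N$ from $\mathrm{ind}(G)\le\varepsilon N$ [5, 11, 12].

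**Corollary 5.7.** Consider repair of an explicit KS for the fixed formula $AGp$.

(a) Given (H1), or assuming the Unique Games Conjecture, achieving any fixed ratio below $3/2$ is NP-hard.

(b) Without either, achieving any fixed ratio below $2-1/\sqrt2$ is NP-hard.

*Proof.* Part (a) follows from Theorem 5.6 with (H1) or (H2).

For (b), apply the construction to the graphs of (H3). In the first case, Lemma 5.4 gives

$$\mathrm{opt}/W\le(2-1/\sqrt2-\varepsilon)^{-1}+(2/3)^h.$$

In the second case, Lemma 5.5 gives $\mathrm{opt}/W\ge1-h\varepsilon/3$. Choose $h$ large and then $\varepsilon$ small. The quotient of the two bounds comes arbitrarily close to $2-1/\sqrt2$. ∎

These bounds apply to algorithms that read all of $M$. Under either hypothesis of (a), and unless P = NP, full access to the concrete model therefore gives no better constant ratio in polynomial time than the weights of Definition 4.1.

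## 6. Other Notions of Minimality

The authors of [3] propose studying other measures of change. Fix positive integers $\mu,\nu,\lambda$. Charge $\mu$ per added transition, $\nu$ per deleted transition, $\lambda$ per relabeled state, and $1$ per added or removed state.

**Theorem 6.1.** With these charges, an $\alpha$-repair for $AGp$ within a factor $1+\mu/(2\nu)$ of the minimum can be found in polynomial time. A polynomial-time algorithm with any smaller constant ratio, even for $\alpha$ the identity, yields a constant ratio below $2$ for Vertex Cover.

*Proof.* The proof of Lemma 3.4 counts the three kinds of change separately. So the lemma holds with

$$\mathrm{cost}(X)=\lambda|X\cap B|+\nu|\mathrm{out}(X)|+\mu|\mathrm{dead}(X)|.$$

In Definition 4.1, multiply $\omega(\hat a)$ by $\lambda$, and replace the weights $2$ and $3/2$ by $\nu+\mu$ and $\nu+\mu/2$. The state-by-state comparison of Theorem 4.2 gives $\mathrm{cost}\le\mathrm{cap}\le(1+\mu/(2\nu))\,\mathrm{cost}$.

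For the lower bound, put $g=2\nu+\mu$ and $\kappa=\min(\nu,\lambda)$. Give each fork $g$ states $u_i$ instead of three. In Lemma 5.2 a toll now costs $\kappa x_\sigma$, an arc costs $\nu x_\sigma(1-x_\tau)$, and a fork costs

$$F(x,y,z)=x\big(\nu(2-y-z)+\mu(1-y)(1-z)\big)\le g.$$

Checking the same four cases, (2) becomes

$$F(x,y,z)+\nu y+(\nu+\mu)z\ \ge\ gx-\mu\,y(1-z).$$

In Definition 5.3, take $W=(gN)^h$ and $m(\sigma)=w(\sigma)/(gN)$. Give the two children the weights $\nu\,m(\sigma)$ and $(\nu+\mu)\,m(\sigma)$, and use $\kappa\,m(\sigma)$ copies of each fork.

The proof of Lemma 5.4 now has $\theta=(\nu+\mu-\mu c)/g$, and the forks at a chosen node $\sigma$ cost $\kappa\nu\,w(\sigma)/g$. It gives

$$\mathrm{opt}\le\kappa W\left(\frac{\nu}{\nu+\mu c}+\Big(\frac{\nu+\mu}{g}\Big)^h\right).\tag{3}$$

The proof of Lemma 5.5 shows that if $\mathrm{cost}(X)<\kappa W$, then all $I_\sigma$ are independent and

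$$\mathrm{cost}(X)\ge\kappa W\Big(1-\frac{h\mu}{gN}\max_\sigma|I_\sigma|\Big).$$

Let $\rho<1+\mu/(2\nu)$. By (3), there are $\eta>0$ and $h$ such that $\rho\cdot\mathrm{opt}\le(1-\eta)\kappa W$ whenever $c\ge1/2-\eta$. In that case, a repair of ratio $\rho$ reveals an independent set of size at least $\eta gN/(h\mu)$. The two cases of Theorem 5.6 finish the proof. ∎

The price of relabeling does not affect the threshold.

## 7. Related Work

The metric, the abstract framework and *mr*-CTL are due to Chatzieleftheriou et al. [3]. We know of no published approximation guarantee or inapproximability bound for their problem. Earlier complexity results concern different questions. Attie and Saklawi [1] show that deciding whether a KS has a total substructure satisfying a given CTL formula is NP-complete. Zhang and Ding [18] order repairs by inclusion of their changes, and show that recognizing a minimal one is coNP-complete. In our lower bound the formula is fixed, a repair always exists, and only its size is at issue.

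The closest algorithmic work is by Kumar and Garg [14]. They solve an optimal supervisory control problem by a minimum cut, weighing disabled transitions against undesired states that remain reachable. Algorithm 1 uses that idea. What it adds is the treatment of totality, with a guarantee over any abstraction. Theorem 4.4 is in the spirit of random separation [2].

Lemma 5.2 places invariant repair among Boolean valued constraint problems. Given that lemma, NP-hardness of exact repair could also be derived from the classification of Cohen et al. [4]. Under the Unique Games Conjecture, Ene, Vondrák and Wu [6] tie the best ratio for a broad class of such problems to the integrality gap of a linear program. Our reduction uses neither result. It identifies the constant and transfers any hardness gap for independent sets, including (H3). Amplifying a gap by recursive composition is an established technique; see, for example, [8, 10].

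## 8. Conclusions

At a single start state, *mr*-CTL repair can be approximated within $3/2$, and a smaller constant would beat the factor $2$ for Vertex Cover. The obstacle is the totality of the transition relation. For invariants, the ratio $3/2$ against the best repair over an abstraction needs only one number per abstract state and transition. Without such numbers the ratio is linear in the size of the model.

Theorem 4.2 does not bound the gap between $\mathrm{opt}_\alpha$ and $\mathrm{opt}$, which depends on the abstraction. Theorem 4.3 does not cover nested formulas, conjunctions or several start states. We also leave open whether the base $2$ in Theorem 4.4 can be lowered.
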